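\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lex}{\geq_{\rm lex}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\FR}{FR}

\title[One SDP for generalized fractional programs]{One semidefinite program solves generalized SOS-convex semi-algebraic fractional programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
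We consider fractional programs with SOS-convex semi-algebraic data whose objective is the largest of finitely or infinitely many ratios with different denominators. We show that such a program is equivalent to a single semidefinite program (SDP) of polynomial size, whose coefficients are affine functions of the data. The SDP has the same optimal value, attained or not, and its optimal solutions give exactly the minimizers. No constraint qualification is needed. This extends a theorem of Yang, Jiao and Lee, who treated one ratio under two regularity assumptions. The construction also applies to generalized eigenvalue minimization.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Consider the generalized fractional program
\begin{equation}\label{intro}
\bar\gamma:=\inf_{x\in K}\ \max_{1\le k\le r}\ \frac{F_k(x)}{G_k(x)},
\end{equation}
where $K\subseteq\R^n$ is convex, each $F_k$ is convex and non-negative on $K$, and each $G_k$ is concave and positive on $K$. Ratio games and von Neumann's growth model lead to problems of this type \cite{Schroeder,Ye}. Versions with infinitely many ratios occur in robust optimization \cite{Gorissen} and in generalized eigenvalue minimization \cite{BoydElGhaoui}.

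For $r=1$, the substitution of Charnes and Cooper \cite{CharnesCooper}, as extended by Schaible \cite{Schaible}, normalizes the denominator and turns \eqref{intro} into a convex problem. This avoids the parameter updates of Dinkelbach's method \cite{Dinkelbach}. Yang, Jiao and Lee \cite[Theorem 3.2]{YJL} obtained a semidefinite version for one ratio of SOS-convex semi-algebraic functions. They assume that a certain cone generated by the constraints is closed, and that the linear matrix inequalities (LMIs) in the data are strictly feasible. One SDP then has optimal value $\bar\gamma$, and each of its optimal solutions with non-zero zeroth moment yields a minimizer. Their later paper \cite{YJL2} treats one ratio of convex polynomials by a hierarchy of SDPs. Jeyakumar and Vicente-P\'erez \cite[Theorem 4.3]{JV} give an exact SDP dual, under the Slater condition, for several SOS-convex numerators over a \emph{common} denominator.

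Different denominators cannot all be normalized at once. The standard methods for \eqref{intro} therefore keep the level of the objective as a parameter. They solve a sequence of convex problems \cite{Schroeder,CFS85}, or use interior point schemes that update the level \cite{BoydElGhaoui,NN,Ye}. A recent treatment as a nonconvex SDP is given in \cite{NK}. The same division appears in robust fractional programming: Gorissen \cite{Gorissen} uses one convex problem when the uncertainties in the numerator and the denominator are independent, and an iterative method in the general case.

We show that the parameter can nevertheless be removed. To our knowledge, no exact polynomial-size SDP formulation was known for \eqref{intro} with arbitrary denominators. Our contributions are the following.
\begin{itemize}
\item[(i)] We solve by a single SDP a model that contains \eqref{intro} with SOS-convex semi-algebraic data, for every $r$, and also ratios whose numerator and denominator share an uncertain parameter (Theorem~\ref{thm:main}). The problem of \cite{YJL} is the case $r=1$. The SDP has polynomial size and its coefficients are affine in the data, so nothing has to be solved in order to write it down.
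\item[(ii)] We need neither of the regularity assumptions of \cite{YJL}, nor their condition on the zeroth moment. The feasible set may be unbounded and the infimum need not be attained. The SDP has an optimal solution if and only if the fractional program has one, and every minimizer is obtained in this way.
\end{itemize}

The idea is as follows. At level $t$, the primal constraints imply an inequality $(t-\bar\gamma)w\ge0$ and the dual constraints imply $(\bar\gamma-t)w'\ge0$, where $w$ and $w'$ are positive. The product of the two systems therefore implies $(t-\bar\gamma)^2ww'\le0$. This implication survives when the product is linearized, and it forces the moments of $t$ to be those of the point $\bar\gamma$. Multiplying constraints is the reformulation-linearization technique \cite{SA}, and Kronecker products of LMIs were used for this purpose by Anstreicher \cite{Anstreicher}. To avoid regularity assumptions we use Ramana's extended duality \cite{Ramana,RTW} and the facial reduction cones of Liu and Pataki \cite{LP}. The new step is the exactness of the linearized primal-dual product (Theorem~\ref{thm:pin}).

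Section~\ref{sec:2} collects the tools. Section~\ref{sec:3} contains the main results and examples, and Section~\ref{sec:4} concludes.

\section{Notation and preliminaries}\label{sec:2}

We write $S^N$ for the space of symmetric $N\times N$ matrices with the trace inner product, $\succeq$ for the semidefinite order, and $\otimes$ for the Kronecker product. For a finite real sequence $c$, the notation $c\lex0$ means that $c=0$ or that the first non-zero term of $c$ is positive.

\subsection{Convex analysis}
The dual cone of a set $C\subseteq\R^k$ is $C^*:=\{c:\ip cz\ge0\ \forall z\in C\}$, and $\ri C$ is the relative interior of $C$. If $F$ is a closed convex cone and $\cA$ is a linear map with adjoint $\cA^*$, then by \cite[Corollary 16.3.2]{Rock},
\begin{equation}\label{farkas}
\range\cA\cap\ri F\ne\emptyset\quad\Longrightarrow\quad(\cA^{-1}F)^*=\cA^*(F^*).
\end{equation}

\begin{definition}
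A \emph{description} of $C\subseteq\R^k$ is a matrix $A_0$ together with a linear map $\cA$ such that
\[
C=\{z:\exists w,\ A_0+\cA(z,w)\succeq0\}.
\]
It is \emph{homogeneous} if $A_0=0$. Its size is the order of the matrices plus the number of variables. A construction of a description, or of an SDP, is \emph{explicit} if its size is polynomial in the size of the input, and each of its coefficients is an affine function of the input coefficients. These affine functions must be rational and depend only on the dimensions.
\end{definition}

Several LMIs form one block-diagonal LMI, and a linear equation counts as two opposite inequalities. By introducing new variables one obtains explicit descriptions of intersections, products, linear images and linear preimages. A fixed number of successive explicit constructions is explicit.

Following \cite{LP}, for a convex cone $\Gamma\subseteq\R^k$ we put
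\[
\FR_r(\Gamma):=\{(c_1,\dots,c_r):(\ip{c_1}z,\dots,\ip{c_r}z)\lex0\ \ \forall z\in\Gamma\}.
\]
Thus $\FR_1(\Gamma)=\Gamma^*$. The next lemma is a form of Ramana's construction \cite{Ramana,RTW}. We prove it in the form that we need.

\begin{lemma}\label{lem:FR}
If $\Gamma$ is given by a homogeneous description, then $\FR_r(\Gamma)$ has an explicit homogeneous description, whose size is also polynomial in $r$. If $C\neq\emptyset$ is given by any description, then $C^*$ has an explicit homogeneous description.
\end{lemma}

\begin{proof}
After padding the $c_i$ with zeros, we may assume that $\Gamma=\{z:\cA(z)\succeq0\}$, where $\cA\colon\R^k\to S^N$. For $j=1,\dots,r(N+1)$, let $\hat c_j:=c_i$ if $j=i(N+1)$, and $\hat c_j:=0$ otherwise. Consider the conditions
\begin{equation}\label{ramana}
P_j\succeq0,\qquad
\begin{pmatrix}S_{j-1}&V_j\\V_j^T&R_j\end{pmatrix}\succeq0,\qquad
\cA^*(P_j+V_j+V_j^T)=\hat c_j
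\end{equation}
on $P_j,R_j\in S^N$ and $V_j\in\R^{N\times N}$, where $S_j:=P_1+\dots+P_j$ and $S_0:=0$. We show that they describe $\FR_r(\Gamma)$. Given $S_{j-1}\succeq0$, the middle condition holds for some $R_j$ if and only if $\range V_j\subseteq\range S_{j-1}$.

Put $F_j:=\{X\succeq0:S_jX=0\}$. Suppose that \eqref{ramana} holds up to the index $j$. Then $F_j\subseteq F_{j-1}$. If $\cA(z)\in F_{j-1}$, then $\cA(z)V_j=0$, and so
\[
\ip{\hat c_j}z=\ip{P_j}{\cA(z)}\ge0,
\]
with equality if and only if $\cA(z)\in F_j$. By induction,
\begin{equation}\label{faces}
\cA^{-1}F_j=\{z\in\Gamma:\ip{\hat c_l}z=0\text{ for }l\le j\}.
\end{equation}
Hence solvability of \eqref{ramana} implies $(c_1,\dots,c_r)\in\FR_r(\Gamma)$.

Conversely, let $(c_1,\dots,c_r)\in\FR_r(\Gamma)$. We solve \eqref{ramana} one index at a time. Diagonalizing $S_{j-1}$ shows that
\begin{equation}\label{facedual}
F_{j-1}^*=F_{j-1}+\{V+V^T:\range V\subseteq\range S_{j-1}\},
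\end{equation}
and that the second summand is the orthogonal complement of $F_{j-1}$.

Suppose that $N+1$ does not divide $j$. If $\range\cA$ meets $\ri F_{j-1}$, take $P_j=V_j=R_j=0$. Otherwise, proper separation gives $G\in F_{j-1}^*$ that satisfies $\cA^*(G)=0$ and does not vanish on $F_{j-1}$. Write $G=P_j+V_j+V_j^T$ as in \eqref{facedual}. Then $0\ne P_j\in F_{j-1}$, so $S_j$ has larger rank than $S_{j-1}$.

After $N$ consecutive steps of this kind, $\range\cA$ meets the relative interior of the current face, which is $\{0\}$ if the rank has reached $N$. Let now $j=i(N+1)$. By \eqref{faces}, $c_i\in(\cA^{-1}F_{j-1})^*$. Thus \eqref{farkas} and \eqref{facedual} supply $P_j$ and $V_j$.

For the last assertion, let $\Gamma:=\{z:\exists w,\ \exists\sigma\ge0,\ \sigma A_0+\cA(z,w)\succeq0\}\supseteq C$, and fix $z_0\in C$. If $z\in\Gamma$ with multiplier $\sigma$, then $(z+\varepsilon z_0)/(\sigma+\varepsilon)\in C$ for every $\varepsilon>0$. Therefore $C^*=\Gamma^*=\FR_1(\Gamma)$.
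\end{proof}

Let $\cA(\xi)=\sum_\mu\xi_\mu A_\mu$ and $\cB(\eta)=\sum_\nu\eta_\nu B_\nu$ be linear maps into spaces of symmetric matrices. For a matrix $W=(W_{\mu\nu})$ we define
\[
(\cA\otimes\cB)(W):=\sum_{\mu,\nu}W_{\mu\nu}\,A_\mu\otimes B_\nu .
\]
In particular, $(\cA\otimes\cB)(\xi\eta^T)=\cA(\xi)\otimes\cB(\eta)$.

\begin{lemma}\label{lem:kron}
Let $\cE:=\{\xi:\cA(\xi)\succeq0\}$ and $\cD:=\{\eta:\cB(\eta)\succeq0\}$. If $(\cA\otimes\cB)(W)\succeq0$, then $W\cD^*\subseteq\cE$ and $W^T\cE^*\subseteq\cD$.
\end{lemma}

\begin{proof}
For a vector $\zeta$, put $w_\mu:=\zeta^TA_\mu\zeta$. Then
\[
\cB(W^Tw)=(\zeta\otimes I)^T(\cA\otimes\cB)(W)(\zeta\otimes I)\succeq0 .
\]
For $g\in\cD^*$ it follows that $\zeta^T\cA(Wg)\zeta=\ip g{W^Tw}\ge0$. This proves the first inclusion, and the second is symmetric.
\end{proof}

\begin{lemma}\label{lem:hankel}
Let $T_0,\dots,T_4\in S^N$ and suppose that $(T_{i+j})_{i,j=0}^2\succeq0$. Then there is $\kappa>0$ such that the matrices
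\[
T_0,\quad T_2,\quad T_2\pm\kappa T_1,\quad T_4-\kappa T_2,\quad T_4\pm\kappa T_3
\]
are positive semidefinite.
\end{lemma}

\begin{proof}
The diagonal blocks $T_0,T_2,T_4$ are positive semidefinite. If $T_2\zeta=0$, then $(0,\zeta,0)$ lies in the kernel of the block matrix, so $T_1\zeta=0$. Likewise, $T_4\zeta=0$ implies $T_2\zeta=T_3\zeta=0$. Finally, if $P\succeq0$ and a symmetric matrix $T$ vanishes on $\ker P$, then $P\pm\kappa T\succeq0$ for all small $\kappa>0$.
\end{proof}

\subsection{Real polynomials}
Fix $d\ge1$. For $y=(y_\alpha)_{|\alpha|\le2d}$, let $M_d(y):=(y_{\alpha+\beta})_{|\alpha|,|\beta|\le d}$ be the moment matrix. Let $L_y$ be the linear functional with $L_y(x^\alpha)=y_\alpha$, applied entrywise to vectors of polynomials. When $y_0>0$, we put
\[
x(y):=\frac1{y_0}\big(L_y(x_1),\dots,L_y(x_n)\big).
\]
A polynomial is \emph{SOS-convex} if its Hessian equals $H(x)H(x)^T$ for some polynomial matrix $H$ \cite{HN}. We use two known facts. The first is Lasserre's Jensen inequality \cite{Lasserre}, and the second is \cite[Corollary 2.3]{JV}.

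\begin{lemma}\label{lem:sos}
Let $f$ be SOS-convex of degree at most $2d$.
\begin{itemize}
\item[(i)] If $y_0>0$ and $M_d(y)\succeq0$, then $L_y(f)\ge y_0f(x(y))$.
\item[(ii)] If $f\ge0$ on $\R^n$, then $f$ is a sum of squares.
\end{itemize}
\end{lemma}

\begin{definition}[Chieu et al.\ \cite{Chieu}]\label{def:sa}
A function $f$ is \emph{SOS-convex semi-algebraic} if $f(x)=\max_{u\in\Omega}\ip{h(x)}u$, where
\begin{itemize}
\item[(a)] $h$ is a vector of polynomials such that $\ip hu$ is SOS-convex for all $u\in\Omega$;
\item[(b)] $\Omega=\{u\in\R^s:\ip eu=1,\ \exists z,\ \mathcal C(u,z)\succeq0\}$ is non-empty and compact, for a given vector $e$ and linear map $\mathcal C$.
\end{itemize}
\end{definition}

We have written the definition in homogeneous coordinates. The form used in \cite{Chieu,YJL} corresponds to $e=(1,0,\dots,0)$. The cone $U:=\R_+\Omega$ is closed and satisfies $U\cap(-U)=\{0\}$. It has the homogeneous description $\ip eu\ge0$, $\mathcal C(u,z)\succeq0$. Indeed, a solution with $\ip eu=0$ gives a recession direction $u$ of $\Omega$, so $u=0$.

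\section{Main results}\label{sec:3}

We study the problem
\begin{equation}\label{GFP}
\bar\gamma:=\inf_{x\in K}\varphi(x),\qquad
\varphi(x):=\max_{u\in\Omega}\frac{\ip{p(x)}u}{\ip{q(x)}u},\tag{GFP}
\end{equation}
with feasible set $K:=\{x\in\R^n:f_i(x)\le0,\ i=1,\dots,m\}$. The data are as follows.
\begin{itemize}
\item[(a)] Each $f_i(x)=\max_{u\in\Omega_i}\ip{h^i(x)}u$ is SOS-convex semi-algebraic.
\item[(b)] The set $\Omega\subseteq\R^s$ and the vector $e$ are as in Definition~\ref{def:sa}(b). The entries of $p$ and $q$ are polynomials, and $\ip pu$ and $-\ip qu$ are SOS-convex for all $u\in\Omega$.
\item[(c)] The set $K$ is non-empty, $\ip{q(x)}u>0$ on $K\times\Omega$, and $\varphi\ge0$ on $K$.
\end{itemize}
All polynomials have degree at most $2d$. The input consists of their full coefficient vectors and the descriptions of $\Omega,\Omega_1,\dots,\Omega_m$. We write $U:=\R_+\Omega$ and $U_i:=\R_+\Omega_i$.

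\begin{remark}\label{rem:model}
Suppose that in \eqref{intro} the functions $F_k=\max_{v\in\Omega_k'}\ip{p^k}v$ and $-G_k=\max_{w\in\Omega_k''}\ip{-q^k}w$ are SOS-convex semi-algebraic. Let $\Omega$ consist of all $u=(\lambda_k,v^k,w^k)_{k\le r}$ with
\[
\lambda_k\ge0,\qquad \textstyle\sum_k\lambda_k=1,\qquad v^k\in\lambda_k\Omega_k',\qquad w^k\in\lambda_k\Omega_k''.
\]
This set is compact and has an explicit description. Put $\ip pu:=\sum_k\ip{p^k}{v^k}$ and $\ip qu:=\sum_k\ip{q^k}{w^k}$. On $K$ we have
\[
\frac{\ip pu}{\ip qu}\le\frac{\sum_k\lambda_kF_k}{\sum_k\lambda_kG_k}\le\max_k\frac{F_k}{G_k},
\]
with equality for a suitable $u$ in which $\lambda$ is a unit vector. So \eqref{intro} is a case of \eqref{GFP}. For $r=1$ we obtain every problem that satisfies the standing hypotheses of \cite{YJL}.
\end{remark}

We first pass to moments, as in \cite{Chieu,YJL}. Let $Y$ be the cone of all $(y,\delta)$ such that
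\[
y_0\ge\delta\ge0,\quad M_d(y)\succeq0,\quad L_y(q)-\delta e\in U^*,\quad -L_y(h^i)\in U_i^*\ \ (i=1,\dots,m).
\]
Define
\[
Y_+:=\{(y,\delta)\in Y:\delta>0\},\qquad Z:=\{(L_y(p),L_y(q)):(y,\delta)\in Y_+\}.
\]
The condition $\delta>0$ holds if and only if $\left(\begin{smallmatrix}\delta&1\\1&\delta'\end{smallmatrix}\right)\succeq0$ for some $\delta'$. By Lemma~\ref{lem:FR}, the sets $Y$, $Y_+$ and $Z$ have explicit descriptions. If $(a,b)\in Z$, then $\ip bu>0$ for all $u\in\Omega$, and we put
\[
\psi(a,b):=\max_{u\in\Omega}\frac{\ip au}{\ip bu}.
\]

\begin{lemma}\label{lem:moment}
\textup{(i)} If $(y,\delta)\in Y_+$, then $x(y)\in K$ and $\varphi(x(y))\le\psi(L_y(p),L_y(q))$.

\textup{(ii)} If $x\in K$, $\mu>0$ and $y=\mu(x^\alpha)_{|\alpha|\le2d}$, then $(y,\delta)\in Y_+$ for all small $\delta>0$. In particular, $(p(x),q(x))\in Z$.

Consequently, $\bar\gamma=\inf_Z\psi$.
\end{lemma}

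\begin{proof}
Let $(y,\delta)\in Y_+$ and $x:=x(y)$. For $u\in\Omega_i$, Lemma~\ref{lem:sos}(i) gives $y_0\ip{h^i(x)}u\le\ip{L_y(h^i)}u\le0$. Thus $x\in K$. Let $u\in\Omega$ attain $\varphi(x)$. The same lemma and (c) give
\[
\ip{L_y(p)}u\ge y_0\ip{p(x)}u\ge0,\qquad 0<\ip{L_y(q)}u\le y_0\ip{q(x)}u,
\]
and (i) follows. In (ii) we have $L_y(f)=\mu f(x)$, so every positive $\delta\le\mu\min\{1,\min_{u\in\Omega}\ip{q(x)}u\}$ works.
\end{proof}

In Sections~\ref{sec:dual} and~\ref{sec:pin} we use only the following facts about $Z$: it is a non-empty convex set with a given description, $\ip bu>0$ for $(a,b)\in Z$ and $u\in\Omega$, and $\bar\gamma=\inf_Z\psi$ is finite.

\subsection{Duality for generalized fractional programs}\label{sec:dual}
Lower bounds for $\bar\gamma$ are certified by the cone
\[
D:=\{(u,v)\in U\times\R^s:\ip au\ge\ip bv\ \ \forall(a,b)\in Z\}.
\]
A point of $Z$ certifies an upper bound, but the best such bound may be unattained. We use instead the cone $E$ of all $(a^1,b^1,\dots,a^s,b^s,\rho)\in(\R^s)^{2s}\times\R_+$ such that
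\begin{equation}\label{defE}
\big(\ip{a^1}u-\ip{b^1}v,\ \ip{b^1}u,\ \dots,\ \ip{a^s}u-\ip{b^s}v,\ \ip{b^s}u,\ -\rho\ip eu\big)\lex0
\end{equation}
for all $(u,v)\in D$. The cone $D$ is given by $u\in U$ and $(u,-v)\in Z^*$, and \eqref{defE} defines a linear preimage of $\FR_{2s+1}(D)$. By Lemma~\ref{lem:FR}, both $D$ and $E$ have explicit homogeneous descriptions.

The first equality below is the usual duality of generalized fractional programming; compare \cite{CFS83}. The second gives a primal problem whose value is always attained.

\begin{theorem}[strong duality]\label{thm:dual}
We have
\begin{align*}
\bar\gamma&=\max\{t:\exists u\in\Omega,\ (u,tu)\in D\}\\
&=\min\{t:\exists b^1,\dots,b^s,\ (tb^1,b^1,\dots,tb^s,b^s,1)\in E\}.
\end{align*}
\end{theorem}

\begin{proof}
If $u\in\Omega$ and $(u,tu)\in D$, then $\psi\ge t$ on $Z$, so $t\le\bar\gamma$. The convex set $\{a-\bar\gamma b:(a,b)\in Z\}$ is disjoint from the convex cone $\{c:\ip cu<0\ \forall u\in\Omega\}$, whose closure is $-U^*$. Separation gives a non-zero $\bar u\in U^{**}=U$ with $\ip{a-\bar\gamma b}{\bar u}\ge0$ on $Z$. After scaling, $\bar u\in\Omega$ and $(\bar u,\bar\gamma\bar u)\in D$. This proves the first equality.

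Since $\ip b{\bar u}>0$ on $Z$, we also have $(0,-\bar u)\in D$. Inserting these two points of $D$ in \eqref{defE}, we see that every element of $E$ satisfies
\begin{gather}
\big(\ip{b^1}{\bar u},\dots,\ip{b^s}{\bar u}\big)\lex0,\label{lex1}\\
\big(\ip{a^1-\bar\gamma b^1}{\bar u},\ \ip{b^1}{\bar u},\ \dots,\ \ip{a^s-\bar\gamma b^s}{\bar u},\ \ip{b^s}{\bar u},\ -\rho\big)\lex0.\label{lex2}
\end{gather}
Suppose that $\rho=1$ and $a^k=tb^k$ for all $k$. By \eqref{lex2}, some $\ip{b^k}{\bar u}$ is non-zero. By \eqref{lex1}, the first such number is positive. Then \eqref{lex2} gives $t\ge\bar\gamma$.

It remains to find $b^1,\dots,b^s$ for $t=\bar\gamma$. Choose $(a_j,b_j)\in Z$ with $\gamma_j:=\psi(a_j,b_j)\to\bar\gamma$. Suppose that $b^1,\dots,b^{k-1}$ have been chosen. Let $N_{k-1}$ be their orthogonal complement, with $N_0=\R^s$, and let $P$ be the orthogonal projection onto $N_{k-1}$. If $U\cap N_{k-1}=\{0\}$, put $b^k:=0$. Otherwise $Pb_j\ne0$ for all $j$, since $b_j$ is positive on $U\setminus\{0\}$. In that case let $b^k$ be a cluster point of $Pb_j/\|Pb_j\|$. It is a unit vector in $N_{k-1}$, so $\dim N_k<\dim N_{k-1}$. It follows that $U\cap N_s=\{0\}$.

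Put $a^k:=\bar\gamma b^k$ and $\rho:=1$, and let $(u,v)\in D$. Suppose that the first $2(k-1)$ terms in \eqref{defE} vanish, where $k\le s$. Then $u,v\in N_{k-1}$. Hence $\ip{Pb_j}u=\ip{b_j}u\ge0$ and
\[
\ip{Pb_j}{\gamma_ju-v}=\gamma_j\ip{b_j}u-\ip{b_j}v\ge\ip{a_j}u-\ip{b_j}v\ge0 .
\]
If $b^k\ne0$, we divide by $\|Pb_j\|$ and pass to the limit, obtaining $\ip{b^k}{\bar\gamma u-v}\ge0$ and $\ip{b^k}u\ge0$. These inequalities are trivial if $b^k=0$. So the next two terms in \eqref{defE} are non-negative. If the first $2s$ terms vanish, then $u\in U\cap N_s=\{0\}$, and the last term vanishes too. This proves \eqref{defE}.
\end{proof}

\subsection{Eliminating the parameter}\label{sec:pin}
Both problems in Theorem~\ref{thm:dual} contain products of $t$ with other unknowns. We now multiply the two systems and linearize the result.

Let $E'\subseteq E$ and $D'\subseteq D$ be cones with homogeneous descriptions. We call the pair $(E',D')$ \emph{admissible} if $E'$ contains a point $(\bar\gamma b^1,b^1,\dots,\bar\gamma b^s,b^s,1)$ and $D'$ contains a point $(u,\bar\gamma u)$ with $u\in\Omega$. By Theorem~\ref{thm:dual}, \emph{the pair $(E,D)$ is always admissible}. Other pairs will serve only to reduce the size of the SDP.

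Fix an admissible pair, with descriptions $\cA(\xi)\succeq0$ of $E'$ and $\cB(\eta)\succeq0$ of $D'$. Here $\xi\in\R^{n_1}$ and $\eta\in\R^{n_2}$ include the auxiliary variables. Let $\cE$ and $\cD$ be the solution sets of these two LMIs, and write the coordinate projections as
\[
a^k=\Pi_a^k\xi,\quad b^k=\Pi_b^k\xi,\quad\rho=\pi^T\xi,\quad u=\Pi_u\eta,\quad v=\Pi_v\eta .
\]
We introduce unknowns $W_0,\dots,W_4\in\R^{n_1\times n_2}$, where $W_j$ stands for $t^j\xi\eta^T$, and impose
\begin{equation}\label{W}
\begin{aligned}
&\big((\cA\otimes\cB)(W_{i+j})\big)_{i,j=0}^2\succeq0,\\
&\Pi_a^kW_j=\Pi_b^kW_{j+1},\quad \Pi_vW_j^T=\Pi_uW_{j+1}^T\quad(0\le j\le3,\ 1\le k\le s).
\end{aligned}\tag{W}
\end{equation}
This system is explicit. To keep the coefficients affine, introduce the matrices $C_{j\nu}=\sum_\mu(W_j)_{\mu\nu}A_\mu$ as new variables and write $(\cA\otimes\cB)(W_j)=\sum_\nu C_{j\nu}\otimes B_\nu$. Finally, put
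\[
u^j:=\Pi_uW_j^T\pi\in\R^s,\qquad\sigma_j:=\ip e{u^j}\qquad(j=0,1,2).
\]

\begin{theorem}[exactness of the product system]\label{thm:pin}
Every solution of \eqref{W} satisfies
\[
u^1=\bar\gamma u^0,\qquad u^2=\bar\gamma^2u^0,\qquad(u^0,\bar\gamma u^0)\in D .
\]
The set of triples $(\sigma_0,\sigma_1,\sigma_2)$ given by solutions of \eqref{W} is the ray $\R_+(1,\bar\gamma,\bar\gamma^2)$.
\end{theorem}

\begin{proof}
Let $W_0,\dots,W_4$ solve \eqref{W}.

\emph{Step 1: centering at $\bar\gamma$.} Extend $t^j\mapsto W_j$ linearly to polynomials in $t$ of degree at most $4$, and let $V_j$ be the image of $(t-\bar\gamma)^j$. By linearity, the equations in \eqref{W} give, for $0\le j\le3$,
\begin{equation}\label{shift}
(\Pi_a^k-\bar\gamma\Pi_b^k)V_j=\Pi_b^kV_{j+1},\qquad(\Pi_v-\bar\gamma\Pi_u)V_j^T=\Pi_uV_{j+1}^T .
\end{equation}
The block matrix $((\cA\otimes\cB)(V_{i+j}))_{i,j=0}^2$ is congruent to the one in \eqref{W}, through the change of basis from $(1,t,t^2)$ to $(1,t-\bar\gamma,(t-\bar\gamma)^2)$. By Lemma~\ref{lem:hankel}, there is $\kappa>0$ such that $\cA\otimes\cB$ takes positive semidefinite values at
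\begin{equation}\label{psdlist}
V_0,\quad V_2,\quad V_2\pm\kappa V_1,\quad V_4-\kappa V_2,\quad V_4\pm\kappa V_3 .
\end{equation}

\emph{Step 2: testing with a nearly optimal primal point.} Let $\varepsilon:=\kappa/2$, and choose $(a,b)\in Z$ with $\psi(a,b)\le\bar\gamma+\varepsilon$. For $(u,v)\in D$ we have $\ip bu\ge0$ and $\ip bv\le\ip au\le(\bar\gamma+\varepsilon)\ip bu$. Hence the vectors
\[
g:=\Pi_u^Tb,\qquad g':=\big((\bar\gamma+\varepsilon)\Pi_u-\Pi_v\big)^Tb
\]
belong to $\cD^*$. Put $\xi_j:=V_jg$. The second equation in \eqref{shift} gives $V_2g'=\varepsilon\xi_2-\xi_3$. By \eqref{psdlist} and Lemma~\ref{lem:kron},
\begin{equation}\label{inE}
\xi_2,\quad\xi_4-\kappa\xi_2,\quad\xi_4\pm\kappa\xi_3,\quad\varepsilon\xi_2-\xi_3\quad\text{belong to }\cE .
\end{equation}

\emph{Step 3: testing with an optimal dual point.} With $\bar u$ as in \eqref{lex1} and \eqref{lex2}, define the linear functionals
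\[
\beta_k(\xi):=\ip{\Pi_b^k\xi}{\bar u},\qquad\alpha_k(\xi):=\ip{(\Pi_a^k-\bar\gamma\Pi_b^k)\xi}{\bar u}.
\]
The first equation in \eqref{shift} gives
\begin{equation}\label{ab}
\alpha_k(\xi_j)=\beta_k(\xi_{j+1})\qquad(0\le j\le3).
\end{equation}
We claim that
\begin{equation}\label{claim}
\beta_k(\xi_2)=\beta_k(\xi_3)=\beta_k(\xi_4)=0\qquad(1\le k\le s).
\end{equation}
Assume this for all indices $l<k$, and write $m_j:=\beta_k(\xi_j)$. For $l<k$, the functional $\beta_l$ vanishes at every vector in \eqref{inE}. So \eqref{lex1} shows that $\beta_k$ is non-negative at these vectors. In particular,
\[
m_2\ge0,\qquad m_4\ge\kappa m_2,\qquad m_4\ge\kappa|m_3| .
\]
By \eqref{ab}, the functionals $\alpha_l$ with $l<k$ also vanish at $\varepsilon\xi_2-\xi_3$. So \eqref{lex2} gives
\[
0\le\alpha_k(\varepsilon\xi_2-\xi_3)=\varepsilon m_3-m_4 .
\]
Thus $0\le m_4\le\varepsilon|m_3|\le m_4/2$. Hence $m_4=0$, and then $m_2=m_3=0$. This proves \eqref{claim}.

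\emph{Step 4: conclusion.} By \eqref{ab} and \eqref{claim}, all $\alpha_k$ and $\beta_k$ vanish at $\xi_2$. Hence \eqref{lex2} gives $\pi^T\xi_2\le0$. Put $w^j:=\Pi_uV_j^T\pi$, so that $\pi^T\xi_2=\ip b{w^2}$.

Since $\rho\ge0$ on $E$, we have $\pi\in\cE^*$. By \eqref{psdlist} and Lemma~\ref{lem:kron}, the vectors $w^2$ and $w^2\pm\kappa w^1$ lie in $U$. Now $b$ is positive on $U\setminus\{0\}$ and $\ip b{w^2}\le0$, so $w^2=0$. Then $\pm w^1\in U$, so $w^1=0$. Since
\[
w^1=u^1-\bar\gamma u^0,\qquad w^2=u^2-2\bar\gamma u^1+\bar\gamma^2u^0,
\]
we obtain $u^1=\bar\gamma u^0$ and $u^2=\bar\gamma^2u^0$. Moreover $W_0^T\pi\in\cD$ by Lemma~\ref{lem:kron}, and $\Pi_vW_0^T\pi=u^1$ by \eqref{W}. Therefore $(u^0,\bar\gamma u^0)\in D$. In particular, $\sigma_0\ge0$ and $(\sigma_0,\sigma_1,\sigma_2)=\sigma_0(1,\bar\gamma,\bar\gamma^2)$.

Conversely, let $\xi\in\cE$ and $\eta\in\cD$ project onto the two points in the definition of admissibility. For $\sigma\ge0$, put $W_j:=\sigma\bar\gamma^j\xi\eta^T$. The equations in \eqref{W} hold. The block matrix equals $\sigma\,zz^T\otimes\cA(\xi)\otimes\cB(\eta)\succeq0$, where $z=(1,\bar\gamma,\bar\gamma^2)^T$. This solution has $\sigma_0=\sigma$.
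\end{proof}

\subsection{Extracting optimal solutions}
Theorem~\ref{thm:pin} lets us impose the equation $c=\bar\gamma L_y(q)$ by LMIs without knowing $\bar\gamma$. Put $H:=\left(\begin{smallmatrix}\sigma_0&\sigma_1\\\sigma_1&\sigma_2\end{smallmatrix}\right)$, which is linear in $W_0,W_1,W_2$. Our SDP is
\begin{equation}\label{Q}
\begin{aligned}
\inf\quad&\gamma+\theta\\
\text{s.t.}\quad&(W_0,\dots,W_4)\text{ satisfies \eqref{W}},\\
&(y,\delta)\in Y_+,\qquad\theta e+c-L_y(p)\in U^*,\\
&-H\preceq\begin{pmatrix}1&\gamma\\\gamma&r_0\end{pmatrix}\preceq H,\\
&-H\preceq\begin{pmatrix}L_y(q_j)&c_j\\c_j&r_j\end{pmatrix}\preceq H\quad(j=1,\dots,s).
\end{aligned}\tag{Q}
\end{equation}
The unknowns are $W_0,\dots,W_4,y,\delta,\gamma,\theta,c,r_0,\dots,r_s$ and the auxiliary variables of the descriptions. With the pair $(E,D)$, the problem \eqref{Q} results from the data of \eqref{GFP} by a fixed number of successive explicit constructions. It is therefore explicit.

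\begin{theorem}[solving \eqref{GFP} by one SDP]\label{thm:main}
Let the data of \eqref{GFP} satisfy \textup{(a)--(c)}. Form \eqref{Q} with the pair $(E,D)$, or with any other admissible pair. Then
\[
\inf\eqref{GFP}=\inf\eqref{Q}=\max_{u\in\Omega}\ \inf_{x\in K}\frac{\ip{p(x)}u}{\ip{q(x)}u}.
\]
Moreover, the following statements hold.
\begin{itemize}
\item[(i)] Every feasible point of \eqref{Q} satisfies $\gamma=\bar\gamma$, $\theta\ge0$, $y_0>0$, $x(y)\in K$ and $\varphi(x(y))\le\bar\gamma+\theta/\delta$. The vector $u^0/\sigma_0$ attains the maximum above.
\item[(ii)] A point $\bar x$ is an optimal solution of \eqref{GFP} if and only if $\bar x=x(y)$ for some optimal solution of \eqref{Q}.
\end{itemize}
\end{theorem}

\begin{proof}
Take a feasible point of \eqref{Q}. By Theorem~\ref{thm:pin}, $H=\sigma_0ww^T$ with $w:=(1,\bar\gamma)^T$. Let $\zeta:=(-\bar\gamma,1)^T$, and suppose that $-H\preceq G\preceq H$. The numbers $\zeta^T(H\pm G)\zeta$ are non-negative and have sum zero. Hence $(H\pm G)\zeta=0$, so $G\zeta=0$ and $G_{12}=\bar\gamma G_{11}$. The last two lines of \eqref{Q} therefore give
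\[
\gamma=\bar\gamma,\qquad c=\bar\gamma L_y(q),\qquad\sigma_0\ge1 .
\]
Put $(a,b):=(L_y(p),L_y(q))\in Z$. The constraint on $\theta$ now says that $\ip{a-\bar\gamma b}u\le\theta$ for all $u\in\Omega$. Since $\psi(a,b)\ge\bar\gamma$, we get $\theta\ge0$. Since $\ip bu\ge\delta$ on $\Omega$, we get $\psi(a,b)\le\bar\gamma+\theta/\delta$. Also $y_0\ge\delta>0$. Lemma~\ref{lem:moment}(i) gives the assertions about $x(y)$.

By Theorem~\ref{thm:pin}, $u:=u^0/\sigma_0$ lies in $\Omega$ and $(u,\bar\gamma u)\in D$. By Lemma~\ref{lem:moment}(ii), $\ip{p(x)}u\ge\bar\gamma\ip{q(x)}u$ for all $x\in K$. On the other hand, for every element of $\Omega$ the inner infimum in the theorem is at most $\inf_K\varphi=\bar\gamma$. So $u$ attains the maximum, with value $\bar\gamma$. This proves (i).

We now construct feasible points. Let $x\in K$ and $\mu>0$, and take $(y,\delta)$ as in Lemma~\ref{lem:moment}(ii). Put
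\[
\gamma:=\bar\gamma,\quad c:=\bar\gamma L_y(q),\quad r_0:=\bar\gamma^2,\quad r_j:=\bar\gamma^2L_y(q_j),\quad
\theta:=\mu\max_{u\in\Omega}\ip{p(x)-\bar\gamma q(x)}u .
\]
The $2\times2$ matrices in \eqref{Q} are then $ww^T$ and $L_y(q_j)ww^T$. By Theorem~\ref{thm:pin}, the system \eqref{W} has a solution with $\sigma_0\ge1$ and $\sigma_0\ge|L_y(q_j)|$ for all $j$. This gives a feasible point of \eqref{Q} with $x(y)=x$. Letting $\mu\downarrow0$ and using (i), we obtain the two stated equalities.

If $x$ is optimal for \eqref{GFP}, then the point just constructed has $\theta=0$, so it is optimal for \eqref{Q}. Conversely, an optimal solution of \eqref{Q} has $\theta=0$, and then $\varphi(x(y))\le\bar\gamma$ by (i). This proves (ii).
\end{proof}

\begin{remark}
If \eqref{GFP} has an optimal solution, we may add the constraint $\delta=1$ to \eqref{Q}, because in the last proof $\mu$ can be taken large while $\theta=0$. The objective $\gamma+\theta$ is then an upper bound for $\varphi(x(y))$ at every feasible point.
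\end{remark}

The nested uses of Lemma~\ref{lem:FR} make the descriptions of $E$ and $D$ large. For regular problems they can be replaced by the ordinary moment and sum of squares systems. Define
\begin{align*}
E_0&:=\{(a,L_y(q),0,\dots,0,\rho):(y,\rho)\in Y,\ a-L_y(p)\in U^*\},\\
D_0&:=\Big\{(u,v)\in U\times U:\exists\lambda^i\in U_i,\ \ip pu-\ip qv+\sum_{i=1}^m\ip{h^i}{\lambda^i}\in\Sigma\Big\},
\end{align*}
where $\Sigma$ is the cone of sums of squares of degree at most $2d$.

\begin{proposition}\label{prop:small}
Suppose that \eqref{GFP} has an optimal solution, and that some $\hat x$ satisfies $f_i(\hat x)<0$ for all $i$. Then $(E_0,D_0)$ is admissible.

Suppose also that the LMIs defining $\Omega,\Omega_1,\dots,\Omega_m$ hold strictly at some points of these sets. Let $\nu$ be the largest of their orders and of $\binom{n+d}n$. Then \eqref{Q} can be written with blocks of order at most $3\nu^2$.
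\end{proposition}

\begin{proof}
Adding small multiples of a point of $Y_+$ shows that $Y$ lies in the closure of $Y_+$. Hence $(a,b,0,\dots,0,\rho)\in E_0$ and $(u,v)\in D$ imply $\ip au-\ip bv\ge0$ and $\ip bu\ge\rho\ip eu\ge0$. This gives \eqref{defE}, so $E_0\subseteq E$. Apply Lemma~\ref{lem:moment}(ii) to a minimizer and rescale so that $\delta=1$. We obtain $(\bar\gamma b,b,0,\dots,0,1)\in E_0$ with $b=L_y(q)$.

For $(y,\delta)\in Y_+$, the functional $L_y$ is non-negative on $\Sigma$, and $\ip{L_y(h^i)}{\lambda^i}\le0$ for $\lambda^i\in U_i$. Thus $D_0\subseteq D$. Take $\bar u\in\Omega$ with $(\bar u,\bar\gamma\bar u)\in D$. The polynomial $\Phi:=\ip{p-\bar\gamma q}{\bar u}$ is non-negative on $K$, and it is SOS-convex because $\bar\gamma\ge0$. Lagrange duality under the Slater condition gives $\mu_i\ge0$ with $\Phi+\sum_i\mu_if_i\ge0$ on $\R^n$. The function $\Phi(x)+\sum_i\mu_i\ip{h^i(x)}{v^i}$ is convex in $x$ and affine in $(v^i)$, and $\prod_i\Omega_i$ is compact and convex. By the minimax theorem \cite{Sion}, there are $v^i\in\Omega_i$, independent of $x$, for which it is non-negative on $\R^n$. By Lemma~\ref{lem:sos}(ii), it then lies in $\Sigma$. So $(\bar u,\bar\gamma\bar u)\in D_0$.

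Under strict feasibility, \eqref{farkas} describes $U^*$ and each $U_i^*$ by one block of order at most $\nu$ and linear constraints. The moment matrix, and the Gram matrix that describes $\Sigma$, have order $\binom{n+d}n$. So $\cA$ and $\cB$ have blocks of order at most $\nu$. After a permutation, the LMI in \eqref{W} splits into one block of order at most $3\nu^2$ for each pair of blocks of $\cA$ and $\cB$. The other blocks of \eqref{Q} have order at most $\nu$.
\end{proof}

\subsection{Illustrative examples}
For linear data, a shorter product system can be checked by hand.

\begin{example}[ratio games]
Let $A,B\in\R^{r\times n}$, where $B$ has positive entries. We minimize $\max_k(Ax)_k/(Bx)_k$ over the unit simplex, and call the minimum $\bar\gamma$. Let $X_j\in\R^{n\times r}$ stand for $t^jxu^T$. Multiplying $x\ge0$, $(tB-A)x\ge0$ by $u\ge0$, $u^T(A-tB)\ge0$ leads to the entrywise inequalities
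\begin{equation}\label{game}
\begin{gathered}
BX_1-AX_0\ge0,\qquad X_0A-X_1B\ge0,\\
BX_1A+AX_1B-AX_0A-BX_2B\ge0 .
\end{gathered}
\end{equation}
We add $\mathbf 1^TX_0\mathbf 1=1$ and $\left(\begin{smallmatrix}(X_0)_{ik}&(X_1)_{ik}\\(X_1)_{ik}&(X_2)_{ik}\end{smallmatrix}\right)\succeq0$ for all $i,k$. This is a second-order cone system.

Let $\bar x$ be a minimizer. By the minimax theorem, some $\bar u$ in the unit simplex satisfies $\bar u^T(A-\bar\gamma B)\ge0$. Then $X_j=\bar\gamma^j\bar x\bar u^T$ solves the system. We claim that every solution has $\mathbf 1^TX_1\mathbf 1=\bar\gamma$, and that $X_0\mathbf 1$ is a minimizer.

The system is unchanged when $A$, $X_1$, $X_2$ are replaced by $A-\bar\gamma B$, $X_1-\bar\gamma X_0$, $X_2-2\bar\gamma X_1+\bar\gamma^2X_0$. So we may assume that $\bar\gamma=0$. Then $\alpha:=-A\bar x\ge0$ and $\beta:=A^T\bar u\ge0$. Denote the three matrices in \eqref{game} by $N_1,N_2,N_3$. Expanding gives
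\[
0\le\bar u^TN_1\alpha+\beta^TN_2\bar x+\bar u^TN_3\bar x=-\beta^TX_0\alpha-(B^T\bar u)^TX_2(B\bar x).
\]
The matrices $X_0,X_2$ are entrywise non-negative, and the vectors $B^T\bar u,B\bar x$ are positive. Hence $X_2=0$, and the $2\times2$ blocks give $X_1=0$. Now $AX_0\le0$, which proves the claim.

For instance, let $A=I_2$ and $B=\left(\begin{smallmatrix}1&1\\2&1\end{smallmatrix}\right)$. The objective is $\max\{x_1,(1-x_1)/(1+x_1)\}$, and $\bar\gamma=\sqrt2-1$. No linear program with rational coefficients has this optimal value. Thus non-polyhedral cones are necessary already for two linear ratios, although one linear ratio needs only a linear program \cite{CharnesCooper}.
\end{example}

The next example shows why $E_0$ and $D_0$ do not suffice in general. Theorem~\ref{thm:main}, with the pair $(E,D)$, covers both of its parts.

\begin{example}
(a) Minimize $(x_2+1)^2$, with denominator $1$, subject to $\|x\|-x_1\le0$ in $\R^2$. Here $K=\R_+\times\{0\}$ and $\bar\gamma=1$. If $(1,t)\in D_0$, then
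\[
(x_2+1)^2-t+(\lambda_1-\lambda_0)x_1+\lambda_2x_2\in\Sigma
\]
for some $\lambda$ with $\|(\lambda_1,\lambda_2)\|\le\lambda_0$. This forces $\lambda_1=\lambda_0$, then $\lambda_2=0$, and then $t\le0$. So the sum of squares dual of \cite{YJL} has value $0$, and the equalities in their theorem fail without the closedness assumption. In contrast, $(1,1)\in D$.

(b) Let $f_1(x)=\|(2,x_1-x_2)\|-x_1-x_2$, so that $K=\{x>0:x_1x_2\ge1\}$. Let $\Omega$ be the unit simplex in $\R^2$, $p=(1,1+x_2)$ and $q=(x_1,1)$. Then $\varphi=\max\{1/x_1,\,1+x_2\}$, and $\bar\gamma=1$ is not attained. Replacing $Z$ by its closure gives a wrong answer: the closure contains $(a,b)=((0,0),(1,0))$, which satisfies $a\le tb$ with $t=0$. A direct computation gives
\[
D=\{(u,v):u\ge0,\ v_1\le0,\ v_2\le u_1+u_2+2\sqrt{-u_2v_1}\}.
\]
The minimum in Theorem~\ref{thm:dual} is attained with $b^1=(1,0)$ and $b^2=(0,1)$, since $(u_1-v_1,\,u_1,\,u_2-v_2,\,u_2,\,-u_1-u_2)\lex0$ on $D$.
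\end{example}

\begin{example}[generalized eigenvalues]
Let $A(x),B(x),C(x)$ be symmetric matrices that depend affinely on $x$. Take
\[
\Omega=\{u\succeq0:\operatorname{tr}u=1\},\qquad Z=\{(A(x),B(x)):B(x)\succ0,\ C(x)\succeq0\}.
\]
Then $\psi$ is the largest generalized eigenvalue, and $\bar\gamma=\inf_Z\psi$ is the problem studied in \cite{BoydElGhaoui}. Suppose that $\bar\gamma$ is finite. Theorems~\ref{thm:dual} and~\ref{thm:pin} apply to this $Z$. Thus \eqref{W} with $\sigma_0=1$ is an explicit feasible LMI, all of whose solutions have $\sigma_1=\bar\gamma$. Leaving $\sigma_0$ free, we can impose $c=\bar\gamma B(x)$ entrywise by the $2\times2$ blocks of \eqref{Q}. Adding $c\succeq A(x)$, $B(x)\succ0$ and $C(x)\succeq0$ gives an explicit description of the set of minimizers.
\end{example}

\section{Conclusions}\label{sec:4}

We have extended the single-SDP theorem of Yang, Jiao and Lee from one ratio to the maximum of finitely or infinitely many ratios with different denominators, and we have removed its regularity assumptions. The normalization of the denominator is replaced by a linearized product of the primal and dual systems, which determines the optimal value exactly.

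The result concerns exact formulations. The SDP has polynomial size, but it is much larger than one bisection subproblem, and it has no strictly feasible point because $H$ is always singular. We make no claim that it is numerically faster than iterative methods, and we do not know the smallest possible size of such a formulation.

\begin{thebibliography}{99}
\small

\bibitem{Anstreicher} K. M. Anstreicher, Kronecker product constraints with an application to the two-trust-region subproblem, \emph{SIAM J. Optim.} 27 (2017), 368--378.

\bibitem{BoydElGhaoui} S. Boyd and L. El Ghaoui, Method of centers for minimizing generalized eigenvalues, \emph{Linear Algebra Appl.} 188/189 (1993), 63--111.

\bibitem{CharnesCooper} A. Charnes and W. W. Cooper, Programming with linear fractional functionals, \emph{Naval Res. Logist. Quart.} 9 (1962), 181--186.

\bibitem{Chieu} N. H. Chieu, J. W. Feng, W. Gao, G. Li and D. Wu, SOS-convex semialgebraic programs and its applications to robust optimization: a tractable class of nonsmooth convex optimization, \emph{Set-Valued Var. Anal.} 26 (2018), 305--326.

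\bibitem{CFS83} J.-P. Crouzeix, J. A. Ferland and S. Schaible, Duality in generalized linear fractional programming, \emph{Math. Program.} 27 (1983), 342--354.

\bibitem{CFS85} J.-P. Crouzeix, J. A. Ferland and S. Schaible, An algorithm for generalized fractional programs, \emph{J. Optim. Theory Appl.} 47 (1985), 35--49.

\bibitem{Dinkelbach} W. Dinkelbach, On nonlinear fractional programming, \emph{Management Sci.} 13 (1967), 492--498.

\bibitem{Gorissen} B. L. Gorissen, Robust fractional programming, \emph{J. Optim. Theory Appl.} 166 (2015), 508--528.

\bibitem{HN} J. W. Helton and J. Nie, Semidefinite representation of convex sets, \emph{Math. Program.} 122 (2010), 21--64.

\bibitem{JV} V. Jeyakumar and J. Vicente-P\'erez, SDP duals without duality gaps for a class of convex minimax programs, arXiv:1307.5151 (2013).

\bibitem{Lasserre} J. B. Lasserre, Convexity in semialgebraic geometry and polynomial optimization, \emph{SIAM J. Optim.} 19 (2009), 1995--2014.

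\bibitem{LP} M. Liu and G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, \emph{Math. Program.} 167 (2018), 435--480.

\bibitem{NN} Yu. Nesterov and A. Nemirovskii, An interior-point method for generalized linear-fractional programming, \emph{Math. Program.} 69 (1995), 177--204.

\bibitem{NK} A. Nishioka and Y. Kanno, A class of nonconvex semidefinite programming in which every KKT point is globally optimal, arXiv:2506.16739 (2025).

\bibitem{Ramana} M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, \emph{Math. Program.} 77 (1997), 129--162.

\bibitem{RTW} M. V. Ramana, L. Tun\c{c}el and H. Wolkowicz, Strong duality for semidefinite programming, \emph{SIAM J. Optim.} 7 (1997), 641--662.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

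\bibitem{Schaible} S. Schaible, Parameter-free convex equivalent and dual programs of fractional programming problems, \emph{Z. Oper. Res.} 18 (1974), 187--196.

\bibitem{Schroeder} R. G. Schroeder, Linear programming solutions to ratio games, \emph{Oper. Res.} 18 (1970), 300--305.

\bibitem{SA} H. D. Sherali and W. P. Adams, \emph{A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems}, Kluwer, 1999.

\bibitem{Sion} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958), 171--176.

\bibitem{YJL} C. Yang, L. Jiao and J. H. Lee, A parameter-free approach for solving SOS-convex semi-algebraic fractional programs, arXiv:2401.16716 (2024).

\bibitem{YJL2} C. Yang, L. Jiao and J. H. Lee, The Charnes--Cooper transformation and fractional programs with convex polynomials, arXiv:2510.16400 (2025).

\bibitem{Ye} Y. Ye, On the von Neumann economic growth problem, \emph{Math. Oper. Res.} 20 (1995), 617--633.

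\end{thebibliography}

\end{document}
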